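\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\Est}{\operatorname{Est}}

\begin{document}

\title{Federated Variance Reduction under Mobile Byzantine Attacks: Each Attacker Costs a Factor of the Local Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated finite-sum optimization when $B$ Byzantine attackers may move among $W$ workers from one time slot to the next. Against fixed attackers, the Byrd-SAGA algorithm of Wu, Ling, Chen and Giannakis converges linearly, and its asymptotic error does not depend on the variance $\sigma^2$ of the $J$ sample gradients within a worker. We determine the price of such a guarantee against mobile attackers. After $T\le (BJ/(4W))^{B+1}$ slots, every algorithm has worst-case squared error of order at least $(B/W)\sigma^2T^{-1/(B+1)}$, and this rate is attained. With a constant fraction of attackers, variance reduction therefore improves on robust stochastic gradient descent by only a constant factor for exponentially many slots. For identical local objectives with condition number $\kappa\ge J$ and fixed $W$, the optimal number of slots for a small relative error $\varepsilon$ is $\Theta(J^{B}\sqrt{J\kappa}\log(1/\varepsilon))$. Thus each mobile attacker multiplies the attack-free complexity by $J$. The upper bounds hold for every $B<W/2$, and rest on an adaptive audit that we analyze by the polynomial method. Adaptivity is essential: if samples are chosen independently of the replies, as in SAGA, the exponent $B+1$ becomes $2B+1$.
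\end{abstract}

\section{Introduction}

In federated learning, a master node trains a model on data that stay with many workers. Some workers may be taken over by Byzantine attackers \cite{lamport}, who can send arbitrary messages. A common defense is to replace the mean in distributed gradient methods by a robust aggregation rule, such as the geometric median \cite{chen}, Krum \cite{krum}, the trimmed mean \cite{yin} or iterative filtering \cite{su}. With stochastic gradient descent (SGD), however, attackers can hide in the sampling noise. An error proportional to its variance then remains for every permutation-invariant method \cite{history}.

Wu, Ling, Chen and Giannakis \cite{wu} removed this error for finite sums. Their algorithm, Byrd-SAGA, lets each worker correct its stochastic gradient with a SAGA table \cite{saga}, and takes the geometric median of the results. Its asymptotic error depends on the variation of the gradients across workers (outer variation), but not on their variation within a worker (inner variation). Faster variance-reduced methods have followed \cite{marina,lsvrg}, as have accelerated methods \cite{shi,gaucher} and lower bounds for methods built on a robust aggregation rule \cite{shi}. The dependence on the outer variation is known to be unavoidable \cite{bucketing,allouah}. In all of these works, the set of attacked workers is fixed.

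Faults that move from one machine to another are a classical concern in distributed computing \cite{ostrovsky,garay}. The analyses in \cite{chen,su} allow the attacked set to change in every iteration. There, each iteration is a full pass over the local data, during which the attackers stay in place. Dorfman, Yehya and Levy \cite{dorfman} treat stochastic gradients when the attacked set changes in a sublinear number of iterations. Robust SGD tolerates a change in every iteration, since its workers remember nothing. Byrd-SAGA, by contrast, relies on tables that are built over many iterations.

This leads to the following question: \textit{Can the inner variation still be removed when the attackers move in every iteration, and at what cost?} We show that it can be removed whenever $B<W/2$. The cost is a polynomial of degree exactly $B+1$ in the local sample size $J$. Until that cost is paid, the effect of the inner variation decays only like $T^{-1/(B+1)}$ in the number of slots $T$. For identical local objectives we also find the joint dependence on $J$, the condition number and the accuracy. For fixed $W$ it is $J^B$ times the optimal attack-free complexity \cite{katyusha,woodworth}. Our lower bounds hold for all randomized algorithms, with no restriction on aggregation, memory or communication. To our knowledge, no earlier lower bound for finite sums has an exponent that grows with $B$. We also know of no earlier method that converges exactly in this setting once the attackers can visit every worker during one pass.

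The main step in the upper bounds is a search game with lies, in the tradition of R\'enyi and Ulam \cite{pelc}. We bound its length by the triangular criterion for linear independence \cite{babai}. Related dimension and chain-length arguments have been used to sparsify and to learn constraint systems \cite{jansen,bessiere}. We then use three known tools: random grouping of workers \cite{bucketing}, randomized multilevel estimation \cite{rhee}, which was applied to changing Byzantine sets in \cite{dorfman}, and loopless Katyusha \cite{kovalev}. The lower bound involving the condition number builds on Nesterov's chain function \cite{nesterov}, flattened and randomly rotated in the manner of \cite{woodworth}.

\section{Problem Statement}

This section defines the problem and the attackers. It then explains why mobility is harmful to variance reduction in particular.

\subsection{Federated finite-sum optimization under mobile Byzantine attacks}

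There are one master node and $W$ workers. Worker $w$ holds $J$ losses $f_{w,j}:\mathbb R^p\to\mathbb R$ in read-only storage. Since any worker may be attacked at some time, the objective involves all of them:
\begin{align}
x^*=\arg\min_x f(x),\qquad f(x):=\frac1W\sum_{w=1}^W f_w(x),\qquad f_w(x):=\frac1J\sum_{j=1}^J f_{w,j}(x).
\end{align}
Throughout, $1\le B<W/2$ and $\alpha:=B/W$. We write $f'$ for the gradient of $f$, and $[J]:=\{1,\dots,J\}$.

As in Byrd-SAGA, a worker evaluates one sample gradient per time slot. At slot $t$, the master node sends a request $(x_w^t,j_w^t)\in\mathbb R^p\times[J]$ to each worker $w$. The attackers then occupy a set $\mathcal B^t$ of at most $B$ workers, and the replies are
\begin{align}\label{eq:reply}
m_w^t=\begin{cases} f'_{w,j_w^t}(x_w^t), & w\notin\mathcal B^t,\\ \text{arbitrary}, & w\in\mathcal B^t.\end{cases}
\end{align}
The attackers know the losses, the past and the current requests. They do not know coins that have yet to be tossed. An \emph{algorithm} is any randomized rule that chooses requests, and finally an output $\hat x$, from the past replies. It is \emph{oblivious} if the indices $\{j_w^t\}$ can all be drawn before the first slot; the points $x_w^t$ may still depend on the replies. Uniform sampling, cyclic passes and random reshuffling are oblivious.

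The model gives the workers no memory, and this loses no generality when an occupied worker is fully under the attackers' control. An algorithm for \eqref{eq:reply} is unharmed by tampering with the workers' memories. Conversely, take any protocol in which workers store tables, take local steps or talk to each other, while evaluating one sample gradient per slot. Let the attackers replace the outcome of this evaluation at the workers they occupy, and otherwise let those workers run their program. A master node that receives \eqref{eq:reply} can simulate the whole protocol under this attack. Our lower bounds therefore apply to all such protocols.

\subsection{Sensitivity of Byrd-SAGA to mobile attacks}

Let $\sigma^2$ and $\delta^2$ bound the inner and outer variations, and let $f$ be $\mu$-strongly convex. For a fixed $\alpha<1/2$, the asymptotic squared errors proved in \cite{wu} are
\begin{align}\label{eq:source}
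O(\delta^2/\mu^2)\ \text{ for Byrd-SAGA},\qquad O\big((\sigma^2+\delta^2)/\mu^2\big)\ \text{ for SGD with the geometric median}.
\end{align}
The second bound survives mobility up to a constant factor, because its proof treats each slot separately. The first does not. In Byrd-SAGA, each worker updates the average of its table incrementally. Let a single attacker visit every worker once and add a vector $v$ to this average. From then on, the workers behave as if their losses were $f_{w,j}(x)+\langle v,x\rangle$, and $v$ is arbitrary.

\subsection{Impact of mobility on variance reduction}

One could recompute the tables from time to time. One could also keep them at the master node, a variant mentioned in \cite{wu}. The following picture shows why no such repair is cheap.

Suppose that one unknown sample at each worker carries all the information about $x^*$. Whenever a worker is about to read that sample, an attacker moves there and substitutes an ordinary gradient. This fails only if $B+1$ workers read their special samples in the same slot. For fixed $W$, that takes about $J^{B+1}$ slots.

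It is less clear that $J^{B+1}$ slots suffice. The attackers need not lie consistently, and the master node cannot tell which of two conflicting replies is true. A slot is sure to separate two candidate datasets only if they differ at $2B+1$ of the requested samples. A blind search for such a slot takes about $J^{2B+1}$ attempts. The next section closes this gap by choosing samples adaptively.

\section{Algorithm Development}

We first describe how to audit an abstract table. We then use the audit to estimate gradients, and finally turn these estimates into unbiased ones.

\subsection{Auditing a table}

Let $a$ be an unknown table of vectors with $n>2B$ rows and $b$ columns. A \emph{probe} selects one column $j_i$ in each row $i$. It returns $(y_1,\dots,y_n)$, where $y_i=a_{i,j_i}$ for all but at most $B$ rows. A table is \emph{consistent} if it disagrees with each answer received so far in at most $B$ rows. The true table is always consistent. For a table $c$, let $\bar c_i$ be the mean of row $i$, let $\bar c$ be the mean of all entries, and put
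\begin{align}
V(c):=\frac1n\sum_{i=1}^n\|\bar c_i-\bar c\|^2 .
\end{align}
The audit is given in Algorithm~\ref{alg:audit}.

\begin{algorithm}[ht]
\caption{Audit}\label{alg:audit}
\begin{algorithmic}
\WHILE{there are two consistent tables that differ in more than $2B$ rows}
\STATE In each row where these two tables differ, select a column where they differ; in other rows, select any column
\STATE Probe the selected entries and record the answer
\ENDWHILE
\STATE Choose a consistent table $c$ that minimizes $V(c)$, and return $\bar c$
\end{algorithmic}
\end{algorithm}

\begin{Remark}
The consistent tables form a finite union of affine subspaces, one for each feasible choice of the answers that are trusted. Hence the loop condition is decided by a finite search, and the nonnegative quadratic $V$ attains its minimum. This search may be expensive. We count slots, and do not count computation at the master node.
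\end{Remark}

\subsection{Audited gradient descent}

Let $h_{w,j}$ denote either the gradients $f'_{w,j}(x)$ or the differences $f'_{w,j}(x)-f'_{w,j}(u)$. For a batch size $b\in[J]$, we estimate the mean $\bar h$ of all $WJ$ vectors as follows.

Put $n:=\min\{W,4B\}$ and $G:=\lfloor W/n\rfloor$. Draw $n$ disjoint groups of $G$ workers uniformly at random. Independently for each worker, draw a uniformly random list of $b$ distinct samples. For gradients, entry $(i,l)$ of the table is the average, over the workers in group $i$, of the gradient at $x$ of the $l$-th listed sample. For differences, the table has $2b$ columns. They hold these averages at $x$ multiplied by $2$, and at $u$ multiplied by $-2$. The two gradients are kept apart because the attackers can move between the two evaluations.

In both cases, the mean of row $i$ is the average of the vectors $h_{w,j}$ listed in group $i$. A probe takes one slot, in which the attackers affect at most $B$ groups. We denote the output of Algorithm~\ref{alg:audit} on this table by $\Est(h,b)$. With $L$ the Lipschitz constant of the gradients, \emph{audited gradient descent} is
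\begin{align}\label{eq:gd}
x^{k+1}=x^k-\frac1L\Est\big(\{f'_{w,j}(x^k)\},b\big).
\end{align}

\subsection{Audited Katyusha}

When there is no outer variation, $\Est(h,J)$ is exact but costly. We use it only rarely, to cancel the bias of cheaper audits. Define
\begin{align}
\Lambda:=\lceil\log_2J\rceil,\qquad b_l:=\min\{2^l,J\},\qquad \pi_l:=\min\{1,\sqrt J\,b_l^{-3/2}\},\qquad l=0,\dots,\Lambda .
\end{align}
Compute $z_0=\Est(h,b_0)$. After computing $z_{l-1}$ with $l\le\Lambda$, toss a fresh coin. With probability $\pi_l/\pi_{l-1}$, go on to compute $z_l=\Est(h,b_l)$; otherwise stop. Let $I_l$ indicate that $z_l$ was computed, and return
\begin{align}\label{eq:ml}
\operatorname{Unb}(h):=z_0+\sum_{l=1}^{\Lambda}\frac{I_l}{\pi_l}(z_l-z_{l-1}).
\end{align}
Algorithm~\ref{alg:kat} uses \eqref{eq:ml} in loopless Katyusha \cite{kovalev}. Its parameters are
\begin{align}\label{eq:par}
\chi:=\frac{40\alpha}{1-2\alpha},\qquad \mathcal L:=(1+324\chi)L,\qquad \theta:=\min\Big\{\frac12,\sqrt{\frac{J\mu}{\mathcal L}}\Big\},\qquad \gamma:=\frac1{3\mathcal L\theta}.
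\end{align}

\begin{algorithm}[ht]
\caption{Audited Katyusha}\label{alg:kat}
\begin{algorithmic}
\REQUIRE initial point $x^0$; number of iterations $K$
\STATE Set $u^0=v^0=y^0=x^0$ and $\bar g=\Est(\{f'_{w,j}(u^0)\},J)$
\FOR{$k=0,\dots,K-1$}
\STATE $x^k=\theta v^k+\frac12u^k+(\frac12-\theta)y^k$
\STATE $g^k=\bar g+\operatorname{Unb}(\{f'_{w,j}(x^k)-f'_{w,j}(u^k)\})$
\STATE $v^{k+1}=(v^k+\gamma\mu x^k-\gamma g^k)/(1+\gamma\mu)$
\STATE $y^{k+1}=x^k+\theta(v^{k+1}-v^k)$
\STATE With probability $1/J$, set $u^{k+1}=y^k$ and $\bar g=\Est(\{f'_{w,j}(u^{k+1})\},J)$; otherwise set $u^{k+1}=u^k$
\ENDFOR
\STATE Return $u^K$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We now bound the cost of these algorithms and prove that it cannot be avoided. The proofs are in the appendices.

\subsection{Cost and accuracy of an audit}

A probe in Algorithm~\ref{alg:audit} is only guaranteed to discard one table out of infinitely many. The next lemma shows that the audit is nevertheless short.

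\begin{Lemma}[Audit property]\label{lem:audit}
Against any attack, Algorithm~\ref{alg:audit} stops after at most $\sum_{s=0}^{B+1}\binom ns b^s\le 2^nb^{B+1}$ probes. Its output satisfies
\begin{align}\label{eq:audit}
\|\bar c-\bar a\|^2\le\frac{8B}{n-2B}V(a).
\end{align}
\end{Lemma}

Although a probe is aimed at $2B+1$ or more entries, the table that it discards is refuted by $B+1$ of them. Each refutation is a polynomial of degree $B+1$, and these polynomials are linearly independent.

\begin{Lemma}[Gradient estimation]\label{lem:est}
Let $h_w:=\frac1J\sum_jh_{w,j}$, $\delta_h^2:=\frac1W\sum_w\|h_w-\bar h\|^2$ and $\sigma_h^2:=\frac1{WJ}\sum_{w,j}\|h_{w,j}-h_w\|^2$. The following hold against any attack.

(i) $\Est(h,b)$ takes at most $(32b)^{B+1}$ slots, and
\begin{align}
E\|\Est(h,b)-\bar h\|^2\le\chi\Big(\delta_h^2+\frac{\sigma_h^2}{b}\mathbf 1_{\{b<J\}}\Big).
\end{align}

(ii) If $\delta_h=0$, then $\operatorname{Unb}(h)$ takes at most $5\cdot32^{B+1}J^B$ slots in expectation, and
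\begin{align}
E\operatorname{Unb}(h)=\bar h,\qquad E\|\operatorname{Unb}(h)-\bar h\|^2\le324\chi\sigma_h^2 .
\end{align}
\end{Lemma}

For fixed $B$, part (ii) says that $O(J^B)$ attacked slots can do the work of one attack-free stochastic gradient.

\subsection{Time needed to remove the inner variation}

We use the three assumptions of \cite{wu}, with convexity and smoothness required of each sample. This requirement makes the lower bounds stronger. Among the upper bounds, only Theorem~\ref{thm:kat} uses it.

\begin{Assumption}[Convexity and smoothness]\label{as:1}
Each $f_{w,j}$ is convex and has $L$-Lipschitz gradients, and $f$ is $\mu$-strongly convex. We write $\kappa:=L/\mu$.
\end{Assumption}

\begin{Assumption}[Bounded outer variation]\label{as:2}
For all $x$, $\frac1W\sum_w\|f_w'(x)-f'(x)\|^2\le\delta^2$.
\end{Assumption}

\begin{Assumption}[Bounded inner variation]\label{as:3}
For all $x$ and $w$, $\frac1J\sum_j\|f_{w,j}'(x)-f_w'(x)\|^2\le\sigma^2$.
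\end{Assumption}

The first theorem shows that the inner variation persists even for scalar quadratic losses.

\begin{Theorem}\label{thm:low}
Let $s=B+1$, $\sigma>0$ and $1\le T\le(\alpha J/4)^s$. For every algorithm that uses $T$ slots, there are an attack and an instance with $p=1$, satisfying Assumptions~\ref{as:1}--\ref{as:3} with $L=\mu$ and $\delta=0$, such that
\begin{align}\label{eq:low}
E|\hat x-x^*|^2\ge\max\Big\{\frac{\alpha\sigma^2}{64\mu^2}\,T^{-1/s},\ \frac18|x^*|^2\Big\}.
\end{align}
For oblivious algorithms, the same statement holds with $s=2B+1$.
\end{Theorem}

Take $x^0=0$. Any guarantee of the kind proved for Byrd-SAGA, namely $E\|\hat x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2+C\delta^2$ with $\varepsilon<1/8$, then needs more than $(\alpha J/4)^{B+1}$ slots. For $W=70$ and $B=20$, the values in the experiments of \cite{wu}, and $J=700$, this exceeds $10^{35}$. If $\alpha$ is constant and $\alpha J\ge8$, the error is $\Omega(\sigma^2/\mu^2)$ for all $T\le2^{B+1}$. The bound for SGD in \eqref{eq:source} thus cannot be improved in order for exponentially many slots.

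Audited gradient descent matches Theorem~\ref{thm:low}.

\begin{Theorem}\label{thm:gd}
Under Assumptions~\ref{as:1}--\ref{as:3}, $K$ iterations of \eqref{eq:gd} take at most $K(32b)^{B+1}$ slots. Against any attack,
\begin{align}
\big(E\|x^K-x^*\|^2\big)^{1/2}\le\Big(1-\frac1\kappa\Big)^K\|x^0-x^*\|+\frac{\sqrt\chi}{\mu}\Big(\delta^2+\frac{\sigma^2}{b}\mathbf 1_{\{b<J\}}\Big)^{1/2}.
\end{align}
For $b=J$, Assumption~\ref{as:3} is not needed.
\end{Theorem}

With $b=J$, this restores linear convergence to a neighborhood that does not depend on $\sigma$. For shorter horizons, let $L=\mu$, $\alpha\le1/3$ and $T\le(\alpha J/4)^{B+1}$. The minimax squared error is then, with absolute constants,
\begin{align}\label{eq:minimax}
\Theta\Big(\frac{\alpha}{\mu^2}\big(\delta^2+\sigma^2T^{-1/(B+1)}\big)\Big).
\end{align}
For the upper bound, take $K=1$ and $b=\max\{1,\lfloor T^{1/(B+1)}/32\rfloor\}$, and note that a table with one column is audited in one slot. The second term of the lower bound is Theorem~\ref{thm:low}. The first follows from the usual argument \cite{bucketing}: start from the losses $\mu x^2/2$, add $\pm\delta x/\sqrt\alpha$ at $B$ workers, and let the attackers stay there and conceal this term.

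The exponent $2B+1$ for oblivious algorithms is also exact. Probing every combination of columns on every set of $2B+1$ rows takes at most $2^nb^{2B+1}$ slots. After these probes, the loop condition of Algorithm~\ref{alg:audit} is false, so \eqref{eq:audit} applies.

\begin{Remark}
The obstruction persists with mini-batches. Suppose that a request names $\tau$ samples. A worker then meets a hidden sample in Appendix~\ref{app:low} with probability at most $\tau q$ in place of $q$. Dividing $\rho$ by $\tau$ in that proof gives the error bound $\alpha\sigma^2T^{-1/s}/(64\tau\mu^2)$ for $T\le(\alpha J/(4\tau))^s$. For constant $\alpha$, it is thus enough that the attackers move a large constant number of times per pass over the data.
\end{Remark}

\subsection{Optimal complexity and comparison with fixed attackers}

Now let $\delta=0$, the case in which Byrd-SAGA converges to $x^*$ itself against fixed attackers. The local objectives then agree up to constants, but their decompositions into samples may differ. Let $T^*(\varepsilon)$ be the least worst-case expected number of slots with which an algorithm can guarantee
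\begin{align}\label{eq:goal}
E\|\hat x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2 .
\end{align}
The worst case is over all dimensions, all attacks, and all instances with $\delta=0$ that satisfy Assumption~\ref{as:1}. The next theorem shows that the delay in Theorem~\ref{thm:low} can be imposed many times in one run.

\begin{Theorem}\label{thm:chain}
If $\kappa\ge4$ and $0<\varepsilon<1/16$, then
\begin{align}\label{eq:chain}
T^*(\varepsilon)\ge\frac1{80}\Big(\frac{\alpha J}{e}\Big)^{B+1}\left\lfloor\frac{\ln(1/(16\varepsilon))}{4\ln\big(1+\sqrt{40J/\kappa}\big)}\right\rfloor .
\end{align}
\end{Theorem}

\begin{Theorem}\label{thm:kat}
Let Assumption~\ref{as:1} hold, $\delta=0$ and $0<\varepsilon<1$. Against any attack, Algorithm~\ref{alg:kat} with $K=\lceil(4J/\theta)\ln(11\kappa/\varepsilon)\rceil$ satisfies \eqref{eq:goal}. For an absolute constant $C$, its expected number of slots is at most
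\begin{align}
C^BJ^B\big(J+\sqrt{J\kappa}\big)\ln(11\kappa/\varepsilon).
\end{align}
\end{Theorem}

If $\kappa\ge J$ and $\varepsilon\le10^{-5}$, the fraction in \eqref{eq:chain} is at least $1$, so rounding loses at most a factor of $2$. Using $\ln(1+t)\le t$, we obtain the main conclusion.

\begin{Corollary}\label{cor}
There are absolute constants $c,C>0$ such that, for $\kappa\ge\max\{J,4\}$ and $\varepsilon\le\min\{10^{-5},1/\kappa\}$,
\begin{align}
(c\alpha)^{B+1}\le\frac{T^*(\varepsilon)}{J^B\sqrt{J\kappa}\,\ln(1/\varepsilon)}\le C^B .
\end{align}
In particular, $T^*(\varepsilon)=\Theta\big(J^B\sqrt{J\kappa}\log(1/\varepsilon)\big)$ for fixed $W$ and every $1\le B<W/2$.
\end{Corollary}

For comparison, suppose that the attackers are fixed. Each worker can run Katyusha \cite{katyusha} on its own data, and the master node can take the geometric median of the results. By \cite[Lemma 2]{wu}, this achieves \eqref{eq:goal} in $O(\sqrt{J\kappa}\log(1/\varepsilon))$ slots in the same regime. The same method works against mobile attackers who alter only the transmitted messages, if the workers' computations and memories are safe. For fixed $W$, protecting the workers' state is therefore worth a factor of $\Theta(J^B)$.

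The two sides of Corollary~\ref{cor} are far apart when $\alpha$ is small. The last result shows that the base $\alpha J$ in the lower bounds is of the right order.

\begin{Proposition}\label{prop}
If $\delta=0$, then for any $x$ the gradient $f'(x)$ can be computed exactly, against any attack, in at most $(1+W\log_2J)(16+192\alpha J)^{B+1}$ slots.
\end{Proposition}

\section{Conclusions}

The independence of the learning error from the inner variation, established in \cite{wu} for fixed attackers, extends to mobile attackers only at a high price. For fixed $W$ it takes $\Theta(J^{B+1})$ slots even on the simplest instances, and $\Theta(J^{2B+1})$ slots if the samples are chosen obliviously. For identical local objectives, each mobile attacker multiplies the optimal complexity by $J$.

Several gaps remain. The constants in Corollary~\ref{cor} differ by a factor exponential in $B$. For $\kappa<J$, Theorems~\ref{thm:chain} and~\ref{thm:kat} also differ by a logarithmic factor. For $\delta>0$, we have not determined the optimal dependence on $\kappa$. We have not tried to make the master node's computation efficient. Finally, the lower bounds need attackers who see the current requests, and they do not apply when samples are replicated under a common indexing, as in \cite{draco}.

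\appendices

\section{Proof of Lemma~\ref{lem:audit}}

\begin{proof}
Suppose that the loop makes at least $T$ probes. Let $(j_i^t)_i$ be the columns selected in probe $t\le T$, and let $(y_i^t)_i$ be its answer. The two tables that caused this probe differ in at least $2B+1$ of the selected entries. Hence one of them, say $c^t$, disagrees with the answer in a set $R^t$ of $B+1$ rows. By its choice, $c^t$ is consistent with the answers to all earlier probes.

Only finitely many vectors occur in the tables $c^t$ and the answers $y^t$. Let $\iota$ map these vectors injectively into $\mathbb R$, and apply it to tables entry by entry. In the real variables $X_{i,j}$, with $i\in[n]$ and $j\in[b]$, define
\begin{align}
P_t(X):=\prod_{i\in R^t}\big(X_{i,j_i^t}-\iota(y_i^t)\big).
\end{align}
Then $P_t(\iota(c^t))\ne0$. If $t'<t$, the table $c^t$ disagrees with $y^{t'}$ in at most $B$ rows. It thus agrees in some row of $R^{t'}$, and $P_{t'}(\iota(c^t))=0$.

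It follows that $P_1,\dots,P_T$ are linearly independent. Indeed, given a nontrivial combination, let $t$ be the largest index with a nonzero coefficient. The combination does not vanish at $\iota(c^t)$. Every $P_t$ lies in the span of the products of at most $B+1$ variables from distinct rows. There are $\sum_{s=0}^{B+1}\binom nsb^s$ such products, which proves the bound on $T$.

The error bound is a standard resilience argument \cite{steinhardt}. When the loop ends, the chosen table $c$ and the true table $a$ agree on a set $S$ of $n-2B$ rows. Let $m$ be the mean of their common entries in these rows. By the Cauchy--Schwarz inequality,
\begin{align}
\|m-\bar a\|^2=\Big\|\frac1{|S|}\sum_{i=1}^n\Big(\mathbf 1_{\{i\in S\}}-\frac{|S|}n\Big)(\bar a_i-\bar a)\Big\|^2\le\frac{n-|S|}{|S|}V(a)=\frac{2B}{n-2B}V(a).
\end{align}
The same inequality holds for $c$, and $V(c)\le V(a)$. The triangle inequality gives \eqref{eq:audit}.
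\end{proof}

\section{Proof of Lemma~\ref{lem:est}}

\begin{proof}[Proof of (i)]
The table has at most $4B$ rows and $2b$ columns. By Lemma~\ref{lem:audit}, the audit takes at most $16^B(2b)^{B+1}\le(32b)^{B+1}$ slots.

Put $M:=\frac1n\sum_i\|\bar a_i-\bar h\|^2=V(a)+\|\bar a-\bar h\|^2$. By \eqref{eq:audit} and the Cauchy--Schwarz inequality, under any attack,
\begin{align}
\|\Est(h,b)-\bar h\|^2\le\Big(\sqrt{\tfrac{8B}{n-2B}V(a)}+\|\bar a-\bar h\|\Big)^2\le\frac{n+6B}{n-2B}M .
\end{align}
The quantity $M$ depends only on the random groups and lists. Each group is a uniform sample of $G$ workers without replacement. Given the groups, the list averages are independent and have means $h_w$. They equal $h_w$ if $b=J$. Since sampling without replacement does not increase the variance of a mean,
\begin{align}
EM\le\frac1G\Big(\delta_h^2+\frac{\sigma_h^2}b\mathbf 1_{\{b<J\}}\Big).
\end{align}
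If $W\ge4B$, then $\frac{n+6B}{n-2B}=5$ and $1/G\le2n/W=8\alpha$. If $W<4B$, then $G=1$ and $\frac{n+6B}{n-2B}=\frac{1+6\alpha}{1-2\alpha}\le\frac{10\alpha}{1-2\alpha}$. In both cases $\frac{n+6B}{(n-2B)G}\le\chi$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix the attack strategy and all randomness except the continuation coins. Define $z_0,\dots,z_\Lambda$ by the run in which every coin says to continue. The attackers do not know future coins. On the event $I_l=1$, the actual run therefore coincides with this run up to the end of level $l$. Thus \eqref{eq:ml} holds with these $z_l$, and the sequence $(z_l)$ is independent of $(I_l)$. Also $EI_l=\pi_l$, because $\pi_0=1$.

By part (i), $z_\Lambda=\bar h$. Hence
\begin{align}
\operatorname{Unb}(h)-\bar h=\sum_{l=1}^\Lambda\Big(\frac{I_l}{\pi_l}-1\Big)(z_l-z_{l-1}),
\end{align}
which has mean zero. We have $E(I_l/\pi_l-1)^2=1/\pi_l-1\le b_l^{3/2}/\sqrt J$. Part (i) and $b_{l-1}\ge b_l/2$ give
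\begin{align}
\big(E\|z_l-z_{l-1}\|^2\big)^{1/2}\le(1+\sqrt2)\sqrt{\chi\sigma_h^2/b_l}.
\end{align}
For $t>0$, we also have $\sum_{l=0}^\Lambda(b_l/J)^t\le1+1/(1-2^{-t})$. This is below $7.3$ for $t=1/4$, and below $5$ for $t=1/2$. By Minkowski's inequality and independence,
\begin{align}
\big(E\|\operatorname{Unb}(h)-\bar h\|^2\big)^{1/2}\le(1+\sqrt2)\sqrt\chi\,\sigma_h\sum_{l=1}^\Lambda(b_l/J)^{1/4}\le18\sqrt\chi\,\sigma_h .
\end{align}
Since $B\ge1$, the expected number of slots is at most
\begin{align}
\sum_{l=0}^\Lambda\pi_l(32b_l)^{B+1}\le32^{B+1}J^B\sum_{l=0}^\Lambda(b_l/J)^{B-1/2}\le5\cdot32^{B+1}J^B,
\end{align}
as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\begin{proof}
Let $\rho:=\frac\alpha4T^{-1/s}$. By assumption $\rho J\ge1$, so $q:=\lfloor\rho J\rfloor/J$ lies in $[\rho/2,\rho]$. Let $H_1,\dots,H_W$ be independent uniformly random subsets of $[J]$ of size $qJ$. For $\nu\in\{0,1\}$, define instance $\nu$ by
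\begin{align}
f_{w,j}(x)=\frac\mu2x^2-\nu\frac{\sigma}{\sqrt q}\mathbf 1_{\{j\in H_w\}}\,x .
\end{align}
Every local objective equals $\frac\mu2x^2-\nu\sigma\sqrt q\,x$. Thus $\delta=0$ and $x^*=\nu d$, where $d:=\sigma\sqrt q/\mu$. The inner variation is $\nu(1-q)\sigma^2\le\sigma^2$.

Say that worker $w$ \emph{hits} at slot $t$ if $j_w^t\in H_w$. A worker that does not hit has the same gradient in both instances. Suppose that an array of indices is independent of the sets $H_w$. The probability that $s$ or more workers hit in some slot is then at most
\begin{align}\label{eq:hit}
T\binom Wsq^s\le T\Big(\frac{e\rho}{\alpha}\Big)^s=\Big(\frac e4\Big)^s<\frac12,
\end{align}
since $s\ge\max\{B,2\}$. We run the algorithm on both instances with the same coins.

\emph{General algorithms, $s=B+1$.} On instance $0$ there is no attack, so the indices of this run are independent of the sets $H_w$. On instance $1$, whenever at most $B$ workers hit, the attackers occupy them and reply as in instance $0$. If the run on instance $0$ never has more than $B$ hits in a slot, the two runs coincide by induction on $t$.

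\emph{Oblivious algorithms, $s=2B+1$.} The indices are common to the two runs and independent of the sets $H_w$. Whenever at most $2B$ workers hit, split them by a fixed rule into two parts of size at most $B$. On instance $1$, the attackers make the first part reply as in instance $0$. On instance $0$, they make the second part reply as in instance $1$. If no slot has more than $2B$ hits, the two runs again coincide.

In both cases, by \eqref{eq:hit}, the outputs are equal with probability at least $1/2$. Every $\hat x$ satisfies $\hat x^2+(\hat x-d)^2\ge d^2/2$. The expected squared error, averaged over $\nu$ and the sets $H_w$, is therefore at least $d^2/8$. Some choice of $\nu$ and of the sets attains this value. Since $d\ge|x^*|$ and $q\ge\rho/2$, we obtain \eqref{eq:low}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}

\begin{proof}
The map $x\mapsto x-f'(x)/L$ fixes $x^*$ and is $(1-1/\kappa)$-Lipschitz, because $f$ is $\mu$-strongly convex with $L$-Lipschitz gradients. Put $R_k:=(E\|x^k-x^*\|^2)^{1/2}$. Apply Lemma~\ref{lem:est}(i) conditionally on the past, with $\delta_h\le\delta$ and $\sigma_h\le\sigma$. Minkowski's inequality gives
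\begin{align}
R_{k+1}\le\Big(1-\frac1\kappa\Big)R_k+\frac{\sqrt\chi}{L}\Big(\delta^2+\frac{\sigma^2}b\mathbf 1_{\{b<J\}}\Big)^{1/2}.
\end{align}
Summing the geometric series proves the error bound. The number of slots is given by Lemma~\ref{lem:est}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}

\begin{proof}
Let $K$ be the integer part in \eqref{eq:chain}. We may assume $K\ge1$ and $x^0=0$. Put
\begin{align}
N:=2K,\qquad\lambda:=\frac L{20J},\qquad P:=\Big(\frac e{\alpha J}\Big)^{B+1},\qquad T:=\frac K{8P}.
\end{align}
Define $r\in(0,1)$ by $(1-r)^2/r=2\mu/\lambda=40J/\kappa$. Then $r^{-1/2}\le1+\sqrt{40J/\kappa}$, so $r^{2K}\ge16\varepsilon$. We show that an algorithm whose expected number of slots is always at most $T/10$ cannot satisfy \eqref{eq:goal}. Below, $c>0$ is first taken small enough, independently of the dimension, and then $p$ is taken large enough.

\emph{Step 1: the instance.} Let $e_1,\dots,e_N$ be a uniformly random orthonormal system in $\mathbb R^p$. Put $d_i:=e_i-e_{i+1}$ for $i<N$, and $d_N:=\sqrt{1-r}\,e_N$. Then $\|d_i\|\le2$ and $\sum_id_id_i^\top\preceq4I$. Define the \emph{links}
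\begin{align}
\psi_i(x):=\frac12\max\{\varphi_i(x),0\}^2,\qquad\varphi_i(x):=|\langle d_i,x\rangle|-c\|x\| .
\end{align}
For every $w$ and $i$, draw a position $\xi_{w,i}\in[J]$ uniformly and independently. Let
\begin{align}
f_{w,j}(x):=\mu\|x\|^2+\frac\lambda2\big(1-\langle e_1,x\rangle\big)^2+J\lambda\sum_{i:\,\xi_{w,i}=j}\psi_i(x).
\end{align}
Every local objective equals $f(x)=\mu\|x\|^2+\frac\lambda2(1-\langle e_1,x\rangle)^2+\lambda\sum_i\psi_i(x)$, so $\delta=0$.

The gradient $\psi_i'$ is locally Lipschitz away from the origin and positively homogeneous of degree one, hence Lipschitz. The set $\{\varphi_i=0\}$ has measure zero. Where $\varphi_i<0$, the Hessian of $\psi_i$ vanishes. Where $\varphi_i>0$, it equals
\begin{align}
(\pm d_i-c\omega)(\pm d_i-c\omega)^\top-c\frac{\varphi_i(x)}{\|x\|}(I-\omega\omega^\top),\qquad\omega:=\frac x{\|x\|}.
\end{align}
Thus $-2cI\preceq\psi_i''\preceq2d_id_i^\top+2c^2I$ almost everywhere. For small $c$, the eigenvalues of $f_{w,j}''$ are then at least $2\mu-2cNJ\lambda\ge\mu$, and at most $2\mu+\lambda+J\lambda(8+2c^2N)\le2\mu+L/2\le L$. Hence Assumption~\ref{as:1} holds.

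\emph{Step 2: the minimizer.} For $c=0$, the function $f$ is quadratic, and its minimizer is $y^*:=\sum_{i=1}^Nr^ie_i$. Indeed, its gradient at $y^*$ is $\sum_ir^{i-1}(2\mu r-\lambda(1-r)^2)e_i=0$. For $c>0$ we have $\|\psi_i'(x)-\langle d_i,x\rangle d_i\|\le4c\|x\|$. Strong convexity then gives
\begin{align}
\|x^*-y^*\|\le\|f'(y^*)\|/\mu\le4cN\lambda\|y^*\|/\mu .
\end{align}
Let $\Pi$ be the orthogonal projection onto the span of $e_{K+1},\dots,e_N$. Then $\|\Pi y^*\|^2/\|y^*\|^2=r^{2K}/(1+r^{2K})>r^{2K}/2$.

Call a point $x$ \emph{$\ell$-blind} if $|\langle e_i,x\rangle|\le c\|x\|/2$ for all $i>\ell$. If $x$ is $K$-blind, then
\begin{align}
\|\Pi x^*\|\le\|x-x^*\|+\|\Pi x\|\le\|x-x^*\|+c\sqrt K\big(\|x-x^*\|+\|x^*\|\big).
\end{align}
For small $c$, it follows that
\begin{align}\label{eq:far}
\|x-x^*\|^2\ge\tfrac13r^{2K}\|x^*\|^2>0\qquad\text{for every $K$-blind }x .
\end{align}
Note also that $\psi_i'(x)=0$ whenever $x$ is $\ell$-blind and $i>\ell$.

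\emph{Step 3: the attack.} The attackers keep a \emph{level} $\ell$, initially $1$. In a slot $t$ that starts at level $\ell\le K$, they form the set $\{w:j_w^t=\xi_{w,\ell}\}$. If it has at most $B$ members, they occupy these workers and delete the term $J\lambda\psi_\ell'$ from their replies. Otherwise they do nothing, and the level rises to $\ell+1$. At level $K+1$ they stop attacking.

We compare the actual run with an \emph{ideal run} that uses the same coins and the same rule for the level. In the ideal run, the replies in a slot omit all links $\psi_i$ with $i\ge\ell'$, where $\ell'$ is the level at the end of that slot. The ideal run ends when the algorithm stops, when level $K+1$ is reached, or after $\lfloor T\rfloor$ slots. If every request made at a level $\ell$ is $\ell$-blind, the two runs coincide until the ideal run ends. This is because the links with $i>\ell$ contribute nothing, and link $\ell$ is treated alike in both.

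\emph{Step 4: requests are blind.} Condition on the algorithm's coins and on all positions. In the ideal run, the event that a given slot starts at level $\ell$, and the requests made on this event, are determined by $e_1,\dots,e_\ell$. The same holds for an output made at level $\ell$. Given these vectors, each $e_i$ with $i>\ell$ is uniform on the unit sphere of their orthogonal complement. For such a point $x$, the conditional mean of $\langle e_i,x\rangle^2$ is therefore at most $\|x\|^2/(p-N)$. By Markov's inequality and a union bound, some request or output at a level $\ell\le K$ fails to be $\ell$-blind with probability at most
\begin{align}
\frac{4N(WT+1)}{c^2(p-N)} .
\end{align}
We take $p$ so large that this is at most $1/10$.

\emph{Step 5: the level rises slowly.} Fix $\ell\le K$. Condition on the coins, on all the vectors $e_i$, and on the positions $\xi_{w,i}$ with $i<\ell$. These determine whether the ideal run enters level $\ell$. They also determine the sequence of requests that it would make for as long as it stayed there. The positions $\xi_{w,\ell}$ are still independent and uniform. For each slot of this fixed sequence, more than $B$ workers are asked for their position $\xi_{w,\ell}$ with probability at most $\binom W{B+1}J^{-(B+1)}\le P$.

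Call a level \emph{short} if it is entered and then left within $1/(4P)$ slots. By a union bound, each level is short with probability at most $1/4$. To reach level $K+1$ within $T=K/(8P)$ slots, more than $K/2$ levels must be short. By Markov's inequality, this has probability at most $1/2$.

\emph{Step 6: conclusion.} The actual run uses more than $T$ slots with probability at most $1/10$. By Steps 3--5, its output is thus $K$-blind with probability at least $1-\frac12-\frac1{10}-\frac1{10}=\frac3{10}$. The norm $\|x^*\|$ is the same for all our instances. By \eqref{eq:far}, the expected squared error, averaged over the instances, is at least $\frac1{10}r^{2K}\|x^*\|^2>\varepsilon\|x^*\|^2$. Hence \eqref{eq:goal} fails on some instance, and $T^*(\varepsilon)\ge T/10$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kat}}

\begin{proof}
Since $\delta=0$, Lemma~\ref{lem:est}(i) gives $\bar g=f'(u^k)$ at iteration $k$. Let $D(u,x):=f(u)-f(x)-\langle f'(x),u-x\rangle$. Convexity and smoothness of the samples give \cite[Theorem 2.1.5]{nesterov}
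\begin{align}
\frac1{WJ}\sum_{w,j}\|f'_{w,j}(x)-f'_{w,j}(u)\|^2\le2LD(u,x).
\end{align}
Let $E_k$ denote expectation given the past at the start of iteration $k$. By Lemma~\ref{lem:est}(ii),
\begin{align}\label{eq:oracle}
E_kg^k=f'(x^k),\qquad E_k\|g^k-f'(x^k)\|^2\le2\mathcal LD(u^k,x^k).
\end{align}
The rest follows the analysis in \cite{kovalev}. We include it to show that only \eqref{eq:oracle} is needed. Drop the index $k$, and mark the next iterates by $+$.

The point $v^+$ minimizes the $(\mu+1/\gamma)$-strongly convex function $\langle g,\cdot\rangle+\frac\mu2\|\cdot-x\|^2+\frac1{2\gamma}\|\cdot-v\|^2$. Comparing its values at $v^+$ and $x^*$ gives
\begin{align}\label{eq:three}
\langle g,v^+-x^*\rangle\le\frac\mu2\|x-x^*\|^2+\frac{\|v-x^*\|^2-(1+\gamma\mu)\|v^+-x^*\|^2-\|v^+-v\|^2}{2\gamma}.
\end{align}
By smoothness, $L\le\mathcal L$ and Young's inequality,
\begin{align}\label{eq:smooth}
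f(y^+)\le f(x)+\theta\langle g,v^+-v\rangle+\frac{\|g-f'(x)\|^2}{4\mathcal L}+\frac{3\mathcal L\theta^2}2\|v^+-v\|^2 .
\end{align}
Add $\theta$ times \eqref{eq:three} to \eqref{eq:smooth}. The terms in $\|v^+-v\|^2$ cancel by the choice of $\gamma$. With $Z:=\frac{\theta(1+\gamma\mu)}{2\gamma}\|v-x^*\|^2$, we get from \eqref{eq:oracle}
\begin{align}
E_k[f(y^+)+Z^+]\le f(x)+\theta\langle f'(x),x^*-v\rangle+\frac{\theta\mu}2\|x-x^*\|^2+\frac12D(u,x)+\frac Z{1+\gamma\mu}.
\end{align}
Now write $\theta(x^*-v)=\theta(x^*-x)+\frac12(u-x)+(\frac12-\theta)(y-x)$. Use strong convexity for the first term, the definition of $D$ for the second, and convexity for the third. With $F:=f-f(x^*)$, this yields
\begin{align}
E_k[F(y^+)+Z^+]\le\Big(\frac12-\theta\Big)F(y)+\frac12F(u)+\frac Z{1+\gamma\mu}.
\end{align}

Let $A:=J(1+\theta)/2$, and define the Lyapunov function $\Psi:=F(y)+AF(u)+Z$. Since $E_kF(u^+)=(1-\frac1J)F(u)+\frac1JF(y)$,
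\begin{align}
E_k\Psi^+\le\Big(1-\frac\theta2\Big)F(y)+\Big(1-\frac\theta{J(1+\theta)}\Big)AF(u)+\frac Z{1+\gamma\mu}\le\Big(1-\frac\theta{4J}\Big)\Psi .
\end{align}
The last step uses $\gamma\mu\ge\theta/(3J)$, which follows from $\mathcal L\theta^2\le J\mu$.

At the start, $Z^0=\frac12(3\mathcal L\theta^2+\theta\mu)\|x^0-x^*\|^2\le4A\mu\|x^0-x^*\|^2$. Since $1+A\le3A$, this gives $\Psi^0\le\frac{11}2AL\|x^0-x^*\|^2$. Also $\Psi^K\ge\frac12A\mu\|u^K-x^*\|^2$. Therefore
\begin{align}
E\|u^K-x^*\|^2\le11\kappa\Big(1-\frac\theta{4J}\Big)^K\|x^0-x^*\|^2\le\varepsilon\|x^0-x^*\|^2 .
\end{align}

By Lemma~\ref{lem:est}, the initialization takes at most $(32J)^{B+1}$ slots. Each iteration takes at most $6\cdot32^{B+1}J^B$ slots in expectation, including the update of $\bar g$. Finally, $J/\theta\le2J+\sqrt{J\mathcal L/\mu}$, and $\mathcal L=O(BL)$ because $\chi=40B/(W-2B)\le40B$. The resulting factor $O(\sqrt B)$ is absorbed into $C^B$.
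\end{proof}

\section{Proof of Proposition~\ref{prop}}

\begin{proof}
If $W<4B+2$, then $\alpha>1/6$, and Lemma~\ref{lem:est}(i) with $b=J$ suffices. Otherwise, fix $n=4B+2$ disjoint groups of $G=\lfloor W/n\rfloor\ge1/(12\alpha)$ workers. Put $b:=\lceil J/G\rceil\le1+12\alpha J$.

A \emph{design} gives each worker a list of $b$ distinct samples. A group \emph{sees} $\xi\in[J]^W$ if one of its workers $w$ has $\xi_w$ on its list. In a uniformly random design, the groups see a fixed $\xi$ independently, each with probability at least $1-(1-1/G)^G>1/2$. Hence more than $2B$ groups see it with probability at least $1/2$. Let $R:=\lfloor W\log_2J\rfloor+1$, so that $J^W2^{-R}<1$. By a union bound, there are $R$ designs such that every $\xi$ is seen by more than $2B$ groups in at least one of them.

For each of these designs, run the loop of Algorithm~\ref{alg:audit} on the following $n\times b$ table. Entry $(i,l)$ is the concatenation, over the workers in group $i$, of the gradients at $x$ of their $l$-th listed samples. By Lemma~\ref{lem:audit}, all the runs together take at most $R\,2^{4B+2}b^{B+1}\le R(16b)^{B+1}$ slots.

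Call a $W\times J$ table of gradients \emph{admissible} if it disagrees with at most $B$ replies in each slot. Such a table induces a consistent table for each design. Suppose that two admissible tables differ in every row $w$, say in column $\xi_w$. For some design, their induced tables then differ in more than $2B$ rows, although the loop has ended. This is impossible, so any two admissible tables share a row.

The true table is admissible, and all its row means equal $f'(x)$. The master node chooses any admissible table whose row means are all equal. This table shares a row with the true one, so its common row mean is $f'(x)$.
\end{proof}

\end{document}
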